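# The price of private sequential learning with half-space queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner locates a point of $[0,1]^d$ to accuracy $\epsilon$ by asking whether it lies in half-spaces of her choice. An eavesdropper sees the half-spaces but not the answers, and must be left with at least $L$ plausible locations at resolution $\delta$. With coordinate half-spaces, this requirement adds order $L^{1/d}$ queries to the $d\log(1/\epsilon)$ of ordinary search. Xu, Xu and Yang conjectured that general half-spaces do no better.

We disprove the conjecture in this deterministic setting for every $d\ge2$, and determine the price of privacy in the main parameter regimes. As $\epsilon\to0$, the price has order $1+L\delta^{d-1}$, so it is bounded whenever $L$ separated points fit on one hyperplane. For $d\ge3$ and $\delta\le\epsilon^{3/4}$, it jumps from $O(1)$ to $\Theta(L^{1/d})$ at $L\asymp\log^d(1/\epsilon)$. In the plane, with $\delta=1/L$, the jump occurs near $L=\log(1/\epsilon)$. For large $L$ and small $\delta$, the query complexity is asymptotic to $((d+1)!\,L)^{1/d}$, against $2dL^{1/d}$ for coordinate queries.

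## 1 Introduction

An adaptive search gives away its result, because the queries accumulate at the target. Tsitsiklis, Xu and Xu [1] introduced Private Sequential Learning to measure the cost of preventing this. In their *deterministic setting*, the targets consistent with the observed queries must require at least $L$ intervals of length $\delta$ to cover. Xu, Xu and Yang [2] determined the one-dimensional query complexity to within eight queries. Privacy adds between about $L$ and $2L$ queries to bisection.

In $d$ dimensions, the natural query asks whether the target lies in a half-space. Write $T=\log(1/\epsilon)$, with logarithms in base 2. Ordinary search takes about $dT$ queries, and we call the excess over $dT$ the *price of privacy*. For coordinate half-spaces the price has order $L^{1/d}$ [2]. For general half-spaces it was left open in both [1] and [2], and the latter conjectured that the coordinate strategies remain optimal.

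**Our contributions.**

1. We show that the conjecture fails in the deterministic setting, with an unbounded ratio between the two prices. For any $L$ and any $\delta\le L^{-1/(d-1)}$, privacy costs at most $2d+1$ queries once $\epsilon$ is small enough.
2. We give matching bounds on the price in the high-accuracy limit. We also locate the point at which privacy becomes expensive. We do so within a constant factor for $d\ge3$ and $\delta\le\epsilon^{3/4}$, and within a factor $\log(T/\delta)$ in the plane.
3. We find the exact leading constant for large $L$.

### 1.1 Motivating examples

**Learning a preference.** A consumer searches for her ideal product by comparing pairs of items. Each comparison tells her on which side of a bisecting hyperplane the ideal lies. The platform sees the pairs but not her judgments.

**Pricing with features.** A firm learns a linear valuation by testing prices for products with chosen features. A competitor sees the offers but not the market's response.

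Neither learner is confined to coordinate directions. The protection studied here is plausible deniability: the observer cannot rule out any of $L$ separated alternatives. It does not require these alternatives to be equally likely under a prior.

### 1.2 Comparison with prior work

For half-space queries, [1] gives the upper bound $d\log(1/(L^{1/d}\epsilon))+2dL^{1/d}$ and the lower bound $dT$, and notes that its one-dimensional lower-bound argument does not extend readily. For coordinate queries, [2, Theorem 4] shows that the complexity is

$$
d\Big(2L^{1/d}+\log\frac{\max\{2^{-\lceil L^{1/d}\rceil},\delta\}}{\epsilon}\Big)+O(d). \tag{1}
$$

The conjecture follows that theorem. It also concerns the Bayesian setting, where Xu [3] proved a lower bound for hyperplane queries. We do not treat that setting. Subsequent work includes private convex optimization, with a multidimensional extension to separable functions [4], and private noisy twenty questions [5].

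We use two existing ideas. A learner who has already found the target can disguise this by imitating a longer search, as in the opportunistic bisection of [1] and its refinement in [2]. Our construction for large $L$ is dual to the group configurations of the orchard problem [6, 7], whose higher-dimensional form is due to Lin and Swanepoel [8]. Related line arrangements with many triangles appear in [9].

### 1.3 Summary of main results

Throughout, $d\ge2$ is fixed. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$. Let $P$ be the price of privacy. Earlier work gives $0\le P\le CL^{1/d}$.

| Regime | Result |
|---|---|
| $T\ge 9d\max\{L\delta^{d-2},L^{1/(d-1)}\}$ | $1+P\asymp1+L\delta^{d-1}$ |
| $d\ge3$, $\delta\le\epsilon^{3/4}$, $L\le cT^d$ | $P=O(1)$ |
| $d=2$, $L\ge CT\log(T/\delta)$ | $P\asymp\sqrt L$ |
| $L\ge CT^d$ | $P\asymp L^{1/d}$ |
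| $T^d\ll L\ll\delta^{-d}$, $\delta\ge3\epsilon$ | $P\sim((d+1)!\,L)^{1/d}$ |

## 2 New insights and algorithmic ideas

A location can serve as a decoy only if the queries enclose it in a cell of diameter at most $\epsilon$. Coordinate strategies spend extra queries on the walls of these cells. With half-spaces, the queries that search for the target can also be the walls.

**Tilting.** Suppose the learner knows the last coordinate of the target fairly well. She can then tilt a bisecting hyperplane without materially changing how it cuts her uncertainty set. Its trace on a distant horizontal slab moves wherever she chooses. In this way $T$ useful queries draw a grid of order $T^{d-1}$ decoys on the slab.

**A head start for the decoys.** The tilted queries do not help a learner whose target is in the slab, yet she must ask them too. She can afford to, because two opening queries isolate the slab and save her the $T$ queries for one coordinate. Our first lower bound shows that such a head start is necessary.

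**Walls across the line of sight.** Hyperplanes passing close to the target look nearly concurrent from a distance. This suggests that only $d-1$ directions of a grid can be free. The last direction comes from the identity

$$
u-\mu f+\lambda(y+\mu D)=(\alpha-\mu)(f-\lambda D)+(u-\alpha f)+\lambda(y+\alpha D), \tag{2}
$$

which reflects the two rulings of a hyperbolic paraboloid. Here $u,f,y$ are coordinates. If $D$ is small and $y$ is small at the target, the left side essentially compares $u/f$ with $\mu$. On the flat $\{u=\alpha f,\ y=-\alpha D\}$, its zero set is the wall $f=\lambda D$ for every $\mu\neq\alpha$. The learner can therefore lay these walls first and choose $\alpha$ later, so that the flat passes close to the target. Later useful queries cut a thin neighborhood of the flat in all the remaining directions.

**Organization.** Sections 3 and 4 give the model and the theorems. Section 5 defines the strategies, Section 6 outlines the lower bounds, and Section 7 states what remains open. The appendices complete all proofs.

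## 3 Problem formulation

The target $X^*\in[0,1]^d$ is fixed and arbitrary. A query is a closed half-space, and its response says whether $X^*$ belongs to it. Queries may depend on earlier responses and on a private random seed. As in [1], the seed is uniform on a finite set of the learner's choice.

For a query sequence $q$, the *information set* $\mathcal I(q)$ consists of the targets that generate $q$ with positive probability. A strategy is

- *$\epsilon$-accurate* if its estimate always satisfies $\|\widehat X-X^*\|_\infty\le\epsilon/2$;
- *$(\delta,L)$-private* if, for every $q$ that it can generate, at least $L$ axis-parallel cubes of side $\delta$ are needed to cover $\mathcal I(q)$.

Let $N$ be the least worst-case number of queries of a strategy with both properties, and put $P=N-dT$. Comparing volumes gives $P\ge0$. Following [2], we assume that $L\ge2$ and

$$2\epsilon\le\delta\le1/\lceil L^{1/d}\rceil.$$

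In particular, $\delta\le1/2$ and $T\ge2$.

Given a list of queries, the *cell* of $x$ is the set of points in the cube that receive the same responses as $x$. Cells are convex. The list *encloses* $x$ if its cell has $\ell_\infty$-diameter at most $\epsilon$.

## 4 Main results

**Theorem 1 (High accuracy).** *For all admissible parameters,*

$$P\ge cL\delta^{d-1}-1.$$

*Let $m=\lceil L\delta^{d-1}\rceil$, and suppose that $T\ge9d\max\{L\delta^{d-2},L^{1/(d-1)}\}$. Then $P\le Cm$. If also $m<1/\delta$, then*

$$N\le d\lceil T\rceil+2m+d-1.$$

Up to a constant factor, $m$ is the number of hyperplanes needed to carry $L$ separated points. The learner thus pays once for each hyperplane of decoys. When $m=1$ she pays at most $2d+1$ queries, whereas the price in (1) is at least $dL^{1/d}-O(d)$.

The next theorem concerns the regime emphasized in [2], where the adversary also aims at high accuracy.

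**Theorem 2 (A threshold at $T^d$).** *If $d\ge3$, $\delta\le\epsilon^{3/4}$ and $L\le cT^d$, then $P\le C$. For every $d\ge2$ and every admissible $\delta$, if $L\ge(4dT)^d$, then $P\asymp L^{1/d}$.*

An arrangement of $O(T)$ hyperplanes has only $O(T^d)$ cells. So a search within a constant number of queries of optimal can produce, up to a constant factor, as many decoys as its arrangement has room for.

In the plane, privacy can become expensive long before this counting obstruction applies.

**Theorem 3 (The plane).** *For $d=2$,*

$$L\le C\big(N\log(N/\delta)+P^2\big).$$

*Consequently, $P\asymp\sqrt L$ whenever $L\ge C'T\log(T/\delta)$, for an absolute constant $C'$.*

For example, take $d=2$ and $\delta=1/L$. The price is at most $5$ for $L\le T/18$, and has order $\sqrt L$ for $L\ge CT\log T$.

**Theorem 4 (Large privacy levels).** *If $\delta\ge3\epsilon$, then $N\ge((d+1)!\,L)^{1/d}-2d$. If in addition $L/T^d\to\infty$ and $L\delta^d\to0$, then*

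$$N=(1+o(1))\,((d+1)!\,L)^{1/d}.$$

Here (1) is asymptotic to $2dL^{1/d}$, so half-spaces improve the leading term of the whole query complexity. The ratio is $\sqrt6/4$ in the plane and tends to $1/(2e)$ as $d$ grows.

## 5 The querying strategies

### 5.1 Planting decoys

The following lemma packages the imitation device of [1].

**Lemma 1.** *Let $B$ be a proper subset of the cube, and suppose that:*

1. *A fixed list of $n_0$ queries, the opening, reveals whether $X^*\in B$. If so, at most $n_B$ further deterministic queries locate $X^*$ to accuracy $\epsilon$.*
2. *For $X^*\notin B$, a deterministic procedure continues with $n_1$ queries, the middle, and then locates $X^*$ with at most $n_2$ more.*
3. *For each $X^*\notin B$, the opening and middle enclose $L$ points of $B$ at pairwise $\ell_\infty$-distances greater than $\delta$.*

*Then $N\le n_0+n_1+\max\{n_2,n_B\}$.*

*Proof.* If $X^*\notin B$, run the procedure. If $X^*\in B$, follow the opening with a uniformly chosen middle from the finitely many generated by targets outside $B$. Call $X^*\in B$ a decoy for this prefix if it is now enclosed. If it is not a decoy, locate it with at most $n_B$ queries.

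If it is a decoy, the learner already has an accurate estimate. She then submits a uniformly chosen continuation from those that non-decoy targets generate after this prefix. There are finitely many of these, and there is at least one.

Every possible query sequence is thus generated with positive probability by every decoy of its prefix. Condition 3 gives privacy. ∎

For instance, let $\gamma=\lceil L^{1/d}\rceil$. Let the opening isolate thin slabs around the values $0,1/(\gamma-1),\dots,1$ of each coordinate, and let $B$ be the union of the resulting $\gamma^d$ small cubes. With an empty middle, this recovers the order of the known upper bound:

$$P\le2d\lceil L^{1/d}\rceil+d. \tag{3}$$

We also use *perturbed bisection*. The learner updates a nominal interval as in ordinary bisection, but each comparison uses a threshold within $\zeta$ of the midpoint. By induction, the unknown value stays within $\zeta$ of the nominal interval.

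### 5.2 Tilted bisection

Suppose that $m=\lceil L\delta^{d-1}\rceil<1/\delta$. Put

$$s=\min\{\lceil L^{1/(d-1)}\rceil,\lceil1/\delta\rceil\},\qquad M=2ms,\qquad \eta=\frac{\epsilon}{32m}.$$

Define levels $b_j=j/m$ for $0\le j\le m$, and grid values $a_l=l/(s-1)$ for $0\le l<s$. Let $B$ be the union of the slabs $|x_d-b_j|\le\eta$ in the cube. The opening queries their $2m$ interior faces.

For $X^*\notin B$, proceed as follows.

1. Bisect the interval $[b_j,b_{j+1}]$ containing $X^*_d$ for $M+2$ steps. Let $\hat x$ be the midpoint of the resulting interval. Discard a level nearest to $\hat x$, leaving $m$ levels.
2. For each $i<d$, run $M$ steps of perturbed bisection for $X_i^*$ on $[0,1]$. Use one step for each choice of a remaining level $b_j$, a value $a_l$ and a sign. At nominal midpoint $\mu$, ask whether
$$x_i\ge\mu+\Big(a_l\pm\frac\epsilon4-\mu\Big)\frac{x_d-\hat x}{b_j-\hat x}. \tag{4}$$
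3. Finish by coordinate bisection.

Steps 1 and 2 form the middle.

### 5.3 A full grid of decoys

Let $d\ge3$ and let $\epsilon$ be small. Put

$$s=\Big\lfloor\frac{T}{200d}\Big\rfloor,\quad D=\epsilon^{0.74},\quad\tau=\epsilon^{0.29},\quad\kappa=\epsilon^{0.27},\quad\Lambda=\{j\pm\kappa:1\le j\le s\}.$$

Let $B$ be the union of the two boxes of half-side $\epsilon^{0.44}$ centered at $(\frac18,\frac12,\dots,\frac12)$ and $(\frac78,\frac12,\dots,\frac12)$. The opening queries their faces and the half-space $x_1\ge1/2$.

For $X^*\notin B$, move the origin to the center of the box on the other side of $x_1=1/2$. Reflect the first coordinate if necessary, and call the coordinates $(r,u,v_1,\dots,v_{d-2})$. At the target, $r\in[3/8,7/8]$ and the other coordinates lie in $[-1/2,1/2]$.

**Step 1.** Bisect each ratio $v_i/r$ on $[-2,2]$, using queries $v_i-\mu r\ge0$. Take $\lceil0.6T\rceil$ steps for $i=1$ and $\lceil0.31T\rceil$ steps for $i\ge2$. Let $\beta_i$ be the midpoint of the resulting interval, and set

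$$y_i=v_i-\beta_ir,\qquad f=r+y_1/\tau.$$

Steps 2–4 form a single perturbed bisection of $u/f$ on $[-2,2]$. At nominal midpoint $\mu$, the query is

$$u-\mu f+p\ge0, \tag{5}$$

where the affine function $p$ is specified below.

**Step 2.** For each $\lambda\in\Lambda$, take one step with $p=\lambda(y_1+\mu D)$.

**Step 3.** Continue with $p=0$ until this bisection has depth $\lceil0.57T\rceil$. Let $\alpha$ be the midpoint of the nominal interval. Define affine coordinates

$$\xi_0=\frac fD,\quad\xi_1=\frac{u-\alpha f}{\tau D},\quad\xi_2=\frac{y_1+\alpha D}{\tau D},\quad\xi_i=\frac{y_{i-1}}D\quad(3\le i<d).$$

Set $g_0=\xi_0$, $g_1=\xi_1$, and $g_i=\xi_1+\xi_i$ for $3\le i<d$. Define $g_2$ by

$$\xi_2=\sum_{i=1}^{d-1}s^ig_i. \tag{6}$$

For $i\ge1$, the form $g_i$ involves only $\xi_1,\dots,\xi_{d-1}$. Let $e_i$ be its coefficient of $\xi_1$. Then $|e_i|\ge1/s$.

**Step 4.** For each $1\le i<d$ and $\lambda\in\Lambda$, take one step with

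$$p=\tau D\Big(\frac{g_i-\lambda}{e_i}-\xi_1\Big).$$

**Step 5.** Finish by coordinate bisection, first for $r$, then for the $v_i$, and finally for $u$.

Steps 1–4 form the middle. The decoys will be points with $(g_0,\dots,g_{d-1})\in\{1,\dots,s\}^d$.

### 5.4 The orchard strategy

Let $V$ be the real span of $\cos(jt/2)$ and $\sin(jt/2)$ over $0\le j\le d-1$ with $j\equiv d-1\pmod2$. It has dimension $d$. Put $F(t)=\cos((d+1)(t-\pi)/2)$, and consider the $n$ hyperplanes

$$H_t=\{v\in V:F(t)+v(t)=0\},\qquad t\in\frac{2\pi}n\{0,\dots,n-1\}. \tag{7}$$

They have about $n^d/(d+1)!$ points of multiplicity $d+1$. Map these points affinely into the cube, and translate the hyperplanes slightly so that each such point opens into a small simplex. The opening queries all $n$ hyperplanes. The middle is empty, and coordinate bisection finishes the search.

## 6 Lower bound proof strategies

Suppose a strategy uses $dT+k$ queries. Then, for a suitable target, all but $O(k)$ queries split the target's current cell into comparable volumes. We call these queries balanced.

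For Theorem 1, we stop the search after $O(k+\log(1/\delta))$ queries. Every eventual decoy must already have a cell of very small volume. It is therefore near a crossing of two hyperplanes, or near two almost identical hyperplanes. In the second case, the later of the two is either unbalanced or nearly parallel to a direction along which the target's cell has been flattened. There is room for only one such flattening, so these decoys lie near $O(k+1)$ hyperplanes.

For Theorem 3, we describe each balanced line by its direction and its distance from the target. An area argument shows that only logarithmically many lines have comparable descriptions. Their quadratically many crossings then fall into nearly linearly many clusters. The remaining decoys are charged to the unbalanced lines.

The lower bounds in Theorems 2 and 4 count vertices of the arrangement.

## 7 Conclusion and future work

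With half-space queries, the queries that locate the target can also provide deniability. This changes the order of the price of privacy and creates thresholds that coordinate queries do not have.

Our bounds do not cover every parameter choice. In the plane, the range $T\lesssim L\lesssim T\log(T/\delta)$ remains open. For $d\ge3$ and $\delta>\epsilon^{3/4}$, we have not determined the price between the range of Theorem 1 and $L\asymp T^d$. The exponent $3/4$ and the dependence on $d$ have not been optimized.

## Appendix A. Proofs of the upper bounds

### A.1 Theorem 1

If $m\ge1/\delta$, then $m\ge\lceil L^{1/d}\rceil$, and (3) gives $P\le Cm$. Otherwise use the strategy of Section 5.2.

The definitions give $ms^{d-1}\ge L$. If $m=1$, then $ms\le2L^{1/(d-1)}$. If $m\ge2$, then $ms\le4L\delta^{d-2}$. The hypothesis on $T$ therefore implies that the middle has length

$$n_1=dM+2\le T.$$

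**Decoys.** Every remaining level satisfies $|b_j-\hat x|\ge1/(2m)$, and $|a_l\pm\epsilon/4-\mu|\le2$. On the slab around $b_j$, the right side of (4) thus differs from $a_l\pm\epsilon/4$ by at most $4m\eta=\epsilon/8$.

It follows that the cell of $(a_{l_1},\dots,a_{l_{d-1}},b_j)$ lies within $\ell_\infty$-distance $3\epsilon/8$ of that point. There are $ms^{d-1}$ such points. Their pairwise distances exceed $\delta$, since $m$ and $s-1$ are less than $1/\delta$.

**Query count.** For $X^*\notin B$, Step 1 gives $|X_d^*-\hat x|\le2^{-M-2}/(2m)$. At the target, the right side of (4) is within $2^{-M-1}$ of $\mu$. Step 2 therefore confines each $X_i^*$, $i<d$, to an interval of length $2^{1-M}$. Each of these coordinates takes at most $\lceil T\rceil+1$ queries in total, and the last coordinate takes at most $\lceil T\rceil$. Hence

$$n_1+n_2\le d\lceil T\rceil+d-1.$$

For $X^*\in B$, the opening locates the last coordinate. So $n_B=(d-1)\lceil T\rceil$ and $n_1+n_B\le d\lceil T\rceil$. Lemma 1 with $n_0=2m$ completes the proof. ∎

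### A.2 Theorem 2

The upper bound for $L\ge(4dT)^d$ is (3). For the first assertion, choose $c$ so small that $2\le L\le cT^d$ forces $\epsilon$ to be sufficiently small and $L\le(s-1)s^{d-1}$. We check Lemma 1 for the strategy of Section 5.3. The notation $O^*(\cdot)$ hides a factor polynomial in $T$.

**The bisection is accurate.** After Step 1,

$$|y_1(X^*)|\le2\epsilon^{0.6},\qquad|y_i(X^*)|\le2\epsilon^{0.31}\quad(i\ge2).$$

Hence $f(X^*)=r(X^*)+O(\epsilon^{0.31})\in[1/4,1]$, and $U=u(X^*)/f(X^*)$ lies in $[-2,2]$.

In Step 2, $p(X^*)=O^*(\epsilon^{0.6})$. In Step 4, the $\xi_1$ term of $p$ cancels. What remains is a combination, with $O^*(1)$ coefficients, of

$$y_1+\alpha D,\qquad\tau y_i\ \ (i\ge2),\qquad\tau D.$$

Again $p(X^*)=O^*(\epsilon^{0.6})$. Steps 2–4 have total depth

$$J=\lceil0.57T\rceil+2s(d-1)\le0.58T+1.$$

The perturbations of the thresholds are smaller than $2^{-J}$, so these steps determine $U$ to within $O(2^{-J})$.

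**Query count.** Step 5 locates $r$ with $T+O(1)$ queries. Then $v_1=y_1+\beta_1r$ is known to within $O(\epsilon^{0.6})$, and each other $v_i$ to within $O(\epsilon^{0.31})$. Including Step 1, each $v_i$ costs $T+O(1)$ queries.

At that point $f(X^*)$ is known to within $O(\epsilon/\tau)=O(\epsilon^{0.71})$. So $u=Uf$ is known to within $O(2^{-J})$, and $T-J+O(1)$ queries finish the search. Altogether $n_1+n_2=dT+O(1)$.

For targets in $B$,

$$n_1\le(0.31d+0.25)T+O(1),\qquad n_B=0.56\,dT+O(1).$$

Their sum is at most $dT+O(1)$, since $0.13d\ge0.25$. Also $n_0=4d+1$.

**The grid is separated and lies in $B$.** The coordinate change of Step 3 has inverse

$$
r=\frac{\alpha D}\tau+D(\xi_0-\xi_2),\qquad u=D(\alpha\xi_0+\tau\xi_1),\qquad y_1=D(\tau\xi_2-\alpha),
$$

together with $y_{i-1}=D\xi_i$ for $i\ge3$ and $v_i=y_i+\beta_ir$. The linear change from $g$ to $\xi$ is invertible and has $O^*(1)$ coefficients. Thus the map $g\mapsto x$ is $O^*(D)$-Lipschitz, and it sends $0$ to within $O(D/\tau)=O(\epsilon^{0.45})$ of the center of the box. In particular,

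$$Q=\{x:g(x)\in[0,s+1]^d\}\subset B.$$

By (6), the grid point $g=(j_0,\dots,j_{d-1})\in\{1,\dots,s\}^d$ has

$$r=\frac{\alpha D}\tau+D\Big(j_0-\sum_{i\ge1}s^ij_i\Big).$$

Distinct grid points give distinct integers in parentheses, as successive reduction modulo $s$ shows. They are therefore at least $D>\delta$ apart.

**The grid is enclosed.** By (2), the left side of a Step 2 query is

$$(\alpha-\mu)D\Big[g_0-\lambda+\frac{\tau}{\alpha-\mu}(\xi_1+\lambda\xi_2)\Big].$$

The $2s$ midpoints of Step 2 are at least $4\cdot2^{-2s}$ apart. All but at most one therefore satisfy $|\alpha-\mu|\ge2^{-2s}\ge\epsilon^{0.01}$. If there is an exception, with $\lambda=j_0\pm\kappa$, discard the grid points having this value of $j_0$. For all other Step 2 queries, the last term in brackets is $O^*(\epsilon^{0.28})$ on $Q$.

The left side of a Step 4 query is

$$\frac{\tau D}{e_i}\Big[g_i-\lambda+e_i\frac{\alpha-\mu}{\tau}\xi_0\Big].$$

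Here $|\alpha-\mu|\le2\epsilon^{0.57}$, so the last term is again $O^*(\epsilon^{0.28})$ on $Q$.

Both errors are less than $\kappa/2$. Consider a retained grid point $j$. The queries with $\lambda=j_i\pm\kappa$ confine the part of its cell in $Q$ to $\|g-j\|_\infty\le3\kappa/2$. This set lies in the interior of $Q$, so by convexity it contains the whole cell. Its diameter is $O^*(\kappa D)=O^*(\epsilon^{1.01})\le\epsilon$.

At least $(s-1)s^{d-1}\ge L$ grid points are retained. Lemma 1 gives $N\le dT+O(1)$. ∎

### A.3 Theorem 4

A nonzero element of $V$ is $e^{-i(d-1)t/2}$ times a polynomial of degree at most $d-1$ in $e^{it}$. It has at most $d-1$ zeros in $[0,2\pi)$. Hence any $d$ of the hyperplanes (7) have independent normals.

Let $S$ be a set of $d+1$ parameters in (7) whose sum is a multiple of $2\pi$. Expanding into exponentials gives

$$\frac12\prod_{t'\in S}2\sin\frac{t-t'}2=\frac12\prod_{t'\in S}2\cos\frac{t-\pi-t'}2=\pm\big(F(t)+v_S(t)\big) \tag{8}$$

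for some $v_S\in V$ with bounded coefficients. Indeed, the two extreme terms of the expansion give $\pm F$, and the others sum to an element of $V$. Thus $v_S\in H_t$ for all $t\in S$. Fix an affine identification of $V$ with $\mathbb R^d$, depending only on $d$, that places every $v_S$ in $[1/4,3/4]^d$.

Call $S$ *spread* if its elements have pairwise circular distances at least $\beta$, where $1/n\le\beta\le1$. There are $n^d$ ordered $(d+1)$-tuples with sum zero modulo $2\pi$. In a uniformly chosen one, any two entries are independent and uniform, because $d\ge2$. So there are at least

$$(1-C\beta)\frac{n^d}{(d+1)!}$$

spread sets.

For distinct spread sets $S,S'$, choose $t\in S'\setminus S$. It is at circular distance at least $2\pi/n$ from every element of $S$, and at least $\beta/2$ from all but one. By (8), $|v_S(t)-v_{S'}(t)|\ge c\beta^d/n$. The corresponding points of the cube are therefore at distance at least $c'\beta^d/n$.

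Since $L^{1/d}\delta\to0$, we can let $\beta\to0$ slowly and take $n=(1+o(1))((d+1)!\,L)^{1/d}$ so that there are at least $L$ such points, pairwise at least $2\delta$ apart.

Translate the hyperplanes by sufficiently small generic amounts. For each spread $S$, its $d+1$ hyperplanes now bound a simplex arbitrarily close to $v_S$. Let $B$ be the union of the cells of one interior point from each simplex. Lemma 1 gives $N\le n+d\lceil T\rceil=(1+o(1))n$. ∎

## Appendix B. Proofs of the lower bounds

Fix an accurate and private strategy with at most $n=dT+k$ queries. Unless indicated otherwise, distances are Euclidean, angles between hyperplanes lie in $[0,\pi/2]$, and $|K|$ denotes volume. Two hyperplanes *cross* if they intersect in a flat of codimension two.

### B.1 Auxiliary lemmas

For a query sequence $q$, let $K_t(x)$ be the cell of $x$ under its first $t$ queries, or under all of them if $q$ is shorter.

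**Lemma 2.** *If $x\in\mathcal I(q)$, then $q$ encloses $x$, and $|K_t(x)|\le2^{k-t}$ for $0\le t\le n$.*

*Proof.* Fix a seed for which $x$ generates $q$. With this seed, all targets in $K_t(x)$ share the first $t$ queries and responses. The remaining responses split them into at most $2^{n-t}$ classes. Each class has a common estimate, so it lies in a cube of side $\epsilon$. Finally, $2^{n-t}\epsilon^d=2^{k-t}$. ∎

List the $2d$ facet hyperplanes of the cube, followed by the hyperplanes of $q$, keeping repetitions. A *basis* is a set of $d$ entries with independent normals. Its *vertex* is their common point.

**Lemma 3.** *The closure of every cell contains the vertices of at least $d+1$ distinct bases. For $d=2$, there is a cyclic sequence of at least three distinct entries in which consecutive lines cross in that closure.*

*Proof.* The closure is obtained by making all defining inequalities weak. Relax them by small generic positive amounts. The result is a simple full-dimensional polytope, with at least $d+1$ vertices and a different basis at each. In the plane, its edges give the cyclic sequence. Let the relaxations tend to zero along a sequence on which the bases stay the same. Their vertices converge to points of the closure. ∎

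Now fix a target whose cells $K_t$ have positive volume. Query $t$ is *balanced* if each side of its hyperplane $H_t$ contains at least a third of $K_{t-1}$. Let $w_t$ be the width of $K_{t-1}$ in the direction normal to $H_t$.

**Lemma 4.**

1. *If a convex body has width $w$ in some direction, a slab of thickness $a$ normal to that direction contains at most a fraction $da/w$ of its volume.*
2. *If two hyperplanes pass within $\eta$ of $x$ and do not cross within $\delta$ of $x$, their angle satisfies $\sin\theta\le2\eta/\delta$.*
3. *Suppose that $x$ is in the cube, and that the hyperplanes in part 2 are a balanced $H_t$ and an earlier entry of the list. Then $w_t\le C_1\eta/\delta$, where $C_1$ depends only on $d$.*

*Proof.* For part 1, join a largest section normal to the direction, of measure $A$, to the two extreme points. The resulting double cone has volume $Aw/d$, while the slab contains volume at most $Aa$.

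For part 2, nonparallel hyperplanes within $\eta$ of $x$ cross within $2\eta/\sin\theta$ of $x$.

For part 3, let $h$ be the signed distance to the earlier hyperplane, with $h\ge0$ on $K_{t-1}$. By part 2, a suitably signed distance $h_t$ to $H_t$ satisfies $|h-h_t|\le C\eta/\delta$ on the cube. The part of $K_{t-1}$ where $h_t\le0$ thus has thickness at most $C\eta/\delta$. It holds at least a third of the volume, so part 1 applies. ∎

### B.2 Theorems 2 and 4

By Lemmas 2 and 3, each point of $\mathcal I(q)$ is within $\ell_\infty$-distance $\epsilon\le\delta/2$ of a vertex. Hence

$$L\le\binom{n+2d}{d}\le(n+2d)^d. \tag{9}$$

If $L\ge(4dT)^d$, then $k\ge L^{1/d}-dT-2d\ge L^{1/d}/2$. This completes Theorem 2.

Now suppose $\delta\ge3\epsilon$. Among the cells meeting $\mathcal I(q)$, take a maximal family with pairwise disjoint closures. The closure of every other such cell meets that of a member. A member and all these neighbors fit in one cube of side $3\epsilon$, so the family has at least $L$ members. No basis has its vertex in two of the closures. Therefore

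$$(d+1)L\le\binom{n+2d}d\le\frac{(n+2d)^d}{d!},$$

which completes Theorem 4. ∎

### B.3 Theorem 1

We show that $L\le C(k+1)\delta^{1-d}$. Since $L\le\delta^{-d}$, we may assume $k\le1/\delta$. Put

$$t=\lceil2k+A\log(1/\delta)\rceil,$$

where $A$ is a sufficiently large constant. If $t\ge n$, then (9) gives $L\le C(k^d+\log^d(1/\delta))\le C(k+1)\delta^{1-d}$. Assume from now on that $t<n$.

Fix a seed, and answer each query by keeping a side of larger volume. The final cell has positive volume, so the resulting sequence $q$ is generated by some target. Its cells satisfy $|K_i|\ge2^{-i}$. If $W$ queries are unbalanced, then

$$(4/3)^W2^{-n}\le|K_n|\le2^{k-n},$$

so $W\le3k$.

Let $\mathcal H$ list the facets and the first $t$ query hyperplanes. The points of the cube within $\delta$ of a crossing of two entries can be covered by

$$C(t+2d)^2\delta^{2-d}\le C(k+1)\delta^{1-d} \tag{10}$$

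cubes of side $\delta$. Let $x\in\mathcal I(q)$ be any other point, and put $\eta=C_2\,2^{k-t}\delta^{1-d}$. We choose $C_2$ below, independently of $A$.

**Two entries pass within $\eta$ of $x$.** Let $H$ be a nearest entry, and suppose every other entry is farther than $\eta$ from $x$. Let $e$ be the unit normal of $H$ pointing into the side assigned to $x$. Consider the cylinder

$$\{x+v+\sigma e:\ v\perp e,\ \|v\|<\delta/4,\ 0<\sigma<\eta/2\}.$$

Another entry at distance $g>\eta$ from $x$ makes an angle with $H$ whose sine is at most $2g/\delta$, by Lemma 4(2). On the cylinder, the signed distance to that entry differs from its value at $x$ by less than $g/2+\eta/2<g$. So the cylinder lies in $K_t(x)$. Its volume is $c\eta\delta^{d-1}$, which contradicts Lemma 2 if $C_2$ is large enough.

Put $\eta'=C_1\eta/\delta$. For large $A$, both $\eta$ and $\eta'$ are at most $\delta/2$. The two entries cannot both be facets, since they would then cross within $\delta$ of $x$. The later one is thus a query $i\le t$. By Lemma 4(3), it is either unbalanced, or balanced with $w_i\le\eta'$. Call balanced queries $i\le t$ with $w_i\le\eta'$ *thin*.

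**All thin queries are close to one hyperplane.** If thin queries $i<j$ made an angle of at least $\delta$, then

$$|K_{j-1}|\le C\frac{\eta'^2}{\delta}\le C2^{2k-2t}\delta^{-2d-1}\le C2^{-t}\delta^{A-2d-1}<2^{-t}$$

for large $A$. This contradicts $|K_{j-1}|\ge2^{-t}$.

If $i$ is the first thin query, every later thin hyperplane meets $K_{i-1}$, which lies within $\eta'$ of $H_i$. Its angle with $H_i$ is less than $\delta$. Every point of the cube within $\eta$ of it is therefore within $C\delta$ of $H_i$.

So the points of $\mathcal I(q)$ not counted in (10) lie within $C\delta$ of at most $3k+1$ hyperplanes. They can be covered by $C(k+1)\delta^{1-d}$ cubes of side $\delta$, as required. ∎

### B.4 Theorem 3

Let $d=2$ and $\ell=\log(n/\delta)$. We cover one information set by $O(n\ell+k^2)$ discs of radius $O(\delta)$. Each such disc is covered by $O(1)$ squares of side $\delta$.

**Step 0: choose a target.** Fix a seed and draw $X^*$ uniformly. Let $\nu_t$ be its distance from $H_t$. Each of the following properties fails with probability at most $1/4$:

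- (i) at most $52k$ queries are unbalanced;
- (ii) $\nu_t\ge w_t/(16n)$ for every query $t$;
- (iii) $|K_n|\ge2^{-n-2}$.

For (i), let $p_t$ be the fraction of $K_{t-1}$ in the $t$-th half-space, and let $h$ be binary entropy. Then

$$\mathbb E\sum_th(p_t)=\mathbb E\log\frac1{|K_n|}\ge2T,$$

so $\mathbb E\sum_t(1-h(p_t))\le k$. An unbalanced query contributes at least $1-h(1/3)>1/13$, and Markov's inequality applies. Property (ii) follows from Lemma 4(1) and a union bound, since $X^*$ is conditionally uniform on $K_{t-1}$. For (iii), there are at most $2^n$ final cells.

Fix a target with all three properties, and take it as the origin. Balanced queries satisfy $0<\nu_t\le w_t$. Since $K_n$ has diameter at most $\sqrt2\epsilon$, property (iii) gives

$$w_t\ge w_*:=\epsilon2^{-k-3}\quad\text{for all }t. \tag{11}$$

Call the unbalanced lines and the four sides of the square *exceptional*. There are $O(k+1)$ of them. Let $\phi_t\in\mathbb R/\pi\mathbb Z$ be the direction of $H_t$.

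**Step 1: an area bound.** Let $E$ be a rectangle. Let $\mathcal S$ be a set of balanced queries such that, for each $t\in\mathcal S$, the width of $E$ normal to $H_t$ is at most $w_t$. If $t_0=\min\mathcal S$, then

$$\#\mathcal S\le C\log\frac{|K_{t_0-1}+E|}{|E|}. \tag{12}$$

Indeed, by Lemma 4(1), query $t\in\mathcal S$ removes a cap of height at least $w_t/6$ from $K_{t-1}$. So $K_t+E$ misses an open cap of that height in $K_{t-1}+E$, whose width in that direction is at most $2w_t$. Up to its boundary, this cap contains a copy of $K_{t-1}+E$ scaled by $1/12$. Thus $|K_t+E|\le\frac{143}{144}|K_{t-1}+E|$. These areas never increase and are always at least $|E|$, which proves (12).

**Step 2: few balanced lines are comparable.** Fix a direction $\phi$, a number $\nu>0$, and $R\ge n$. We claim that

$$\#\{t\text{ balanced}:\ \nu/R\le\nu_t\le R\nu,\ \ |\phi_t-\phi|\le R\nu\}=O(\log R). \tag{13}$$

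Let $E$ have length $1/(2R^2)$ along $\phi$ and width $\nu/(2R^2)$ across it. Its width normal to any of these lines is at most $\nu/R\le w_t$. For the first such query $t_0$, the cell $K_{t_0-1}$ has length at most $\sqrt2$ along $\phi$. By (ii), its width across $\phi$ is at most

$$w_{t_0}+\sqrt2R\nu\le(16n+2)R\nu.$$

The ratio in (12) is thus bounded by a polynomial in $R$, which proves (13).

We will use two elementary facts about a line with direction $\phi$ at distance $\nu$ from the origin. Write $\psi(z)\in\mathbb R/\pi\mathbb Z$ for the direction of a point $z$. If $z,z'$ lie on the line and have norms in $[\delta,3]$, then

$$|\psi(z)-\phi|\le\frac{2\nu}\delta,\qquad\nu\|z-z'\|\le9\,|\psi(z)-\psi(z')|. \tag{14}$$

The first follows from $\sin|\psi(z)-\phi|=\nu/\|z\|$. The second compares two expressions for the area of the triangle $0,z,z'$. Points of norm less than $\delta$ take one disc, and we ignore them below.

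**Step 3: crossings of balanced lines.** We claim that the crossings of two balanced lines with norm at most $3$ can be covered by $O(n\ell)$ discs of radius $O(\delta)$.

Let $z=H_a\cap H_b$ with $\nu_b\le\nu_a$. By (14), $|\phi_a-\phi_b|\le4\nu_a/\delta$. If $\nu_b\ge\delta^2\nu_a$, then (13) leaves $O(\ell)$ choices of $b$ for each $a$.

Suppose instead that $\nu_b<\delta^2\nu_a$, so that $|\psi(z)-\phi_b|\le2\delta\nu_a$. Let $\Phi$ be the set of directions of balanced lines. For $\phi\in\Phi$, let $\Delta(\phi)$ be the gap to the next element of $\Phi$ around the circle. Starting at $\phi_b$, move forward to the first $\phi\in\Phi$ with $\Delta(\phi)\ge\delta\nu_a/n$. Such an element exists because the gaps sum to $\pi$. We have moved at most $\delta\nu_a$, so

$$|\psi(z)-\phi|\le3\delta\nu_a,\qquad|\phi_a-\phi|\le3\nu_a/\delta.$$

By (14), the pair $(a,\phi)$ determines $z$ to within $O(\delta)$. It remains to count these pairs.

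For a given $a$, the possible directions $\phi$ lie in an arc of length at most $6\nu_a/\delta$. At most one of them has $\Delta(\phi)>6\nu_a/\delta$. Every other pair satisfies

$$\frac{\delta\,\Delta(\phi)}6\le\nu_a\le\frac{n\,\Delta(\phi)}\delta,\qquad|\phi_a-\phi|\le\frac{3n\,\Delta(\phi)}{\delta^2}.$$

Apply (13) with $\nu=\Delta(\phi)$ and $R=6n/\delta^2$. Each $\phi$ belongs to $O(\ell)$ such pairs, which proves the claim.

**Step 4: crossings with thin lines.** Put $\eta=2C_1\epsilon/\delta$, and now call a balanced line *thin* if $w_t\le\eta$. Note that $\eta/w_*=O(2^k/\delta)$. We claim that, for any line $G$, its crossings with thin lines inside the square can be covered by $O(k+\ell)$ discs of radius $O(\delta)$. Let $\nu$ be the distance of $G$ from the origin.

First suppose that $\nu<\eta/\delta^2$. By (14), the thin lines in question have directions within $4\eta/\delta^3$ of that of $G$. By (ii) and (11), their distances from the origin lie in $[w_*/(16n),\eta]$. Apply (13) at scale $\eta$ with $R=C2^kn/\delta^3$. There are $O(k+\ell)$ such lines.

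Now suppose that $\nu\ge\eta/\delta^2$, and put $\theta=\delta\nu$ and $R=6/\delta^2$. A crossing $z$ with a thin line $H_t$ satisfies $|\psi(z)-\phi_t|\le2\theta$. The directions of all these lines lie in an arc of length at most $R\theta$. Choose a maximal subfamily whose directions are pairwise at least $\theta$ apart. Each $\psi(z)$ is within $3\theta$ of one of its directions. By (14), one disc for each member therefore suffices.

To bound the size of the subfamily, let $a<b$ be its first two members in time. The cell $K_{b-1}$ has width at most $\eta$ normal to both lines. It therefore fits in a rectangle of length $C\eta/\theta$ along $H_a$ and width $\eta$. Let $E$ be a parallel rectangle of length $w_*/(2R\theta)$ and width $w_*/2$. Its width normal to each member is at most $w_*$. By (11) and (12), the number of members other than $a$ is at most

$$C\log\Big[\Big(1+\frac{CR\eta}{w_*}\Big)\Big(1+\frac{2\eta}{w_*}\Big)\Big]=O(k+\ell).$$

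**Step 5: cover the information set.** Let $x\in\mathcal I(q)$, and take the cyclic sequence that Lemma 3 gives for its cell. By Lemma 2, consecutive lines cross within $2\epsilon$ of $x$. There are three cases.

- If two consecutive lines are exceptional, then $x$ is near one of $O((k+1)^2)$ points.
- If two consecutive lines are balanced, then $x$ is near a crossing covered in Step 3.
- Otherwise the two types alternate, and the sequence contains balanced lines $H_a,H_b$ with $a<b$. If they cross within $\delta$ of $x$, Step 3 again applies. If they do not, Lemma 4(3) shows that $H_b$ is thin. It crosses an exceptional line in the square within $2\epsilon$ of $x$, so Step 4 applies.

Summing over the cases and using $k\le n$ gives

$$L\le C\big((k+1)^2+n\ell+(k+1)(k+\ell)\big)\le C(n\ell+k^2).$$

Taking $n=N$ proves the first assertion of Theorem 3.

For the second, suppose that $L\ge C'T\log(T/\delta)$. If $P\ge T$, then $N\le3P$, and (9) gives $L\le CP^2$. If $P<T$, then $N\le3T$, and the term $CN\log(N/\delta)$ is at most $L/2$ for large $C'$. In both cases $P\ge c\sqrt L$. The matching upper bound is (3). ∎
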